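\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On Optimal Attacks and Random Faults\\ in Resilient Sparsity Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparsity pattern in $\R^{n\times m}$, $m\ge n$, is $k$-resilient if its structural rank stays equal to $n$ after any $k$ of its $\star$-entries are removed. It is strongly $k$-resilient if it contains $k+1$ disjoint patterns of rank $n$. We ask how much protection these properties give beyond $k$ failures.

Let $u(q)$ be the probability of rank loss when the entries fail independently with probability $q$. We prove that $u(q)/(q^{k+1}(1-q)^{n-1})$ is nondecreasing for every $k$-resilient pattern. Consequently, at most $(e(n+k)/(k+1))^{k+1}$ sets of $k+1$ entries destroy the rank. For $k\ge1$ and $n\ge(k+1)^2$, one explicit pattern maximizes both this number and $u(q)$, for all $q$, up to a factor $O(\sqrt k)$. For strongly $k$-resilient patterns, with $k\ge2$ fixed and $n\to\infty$, the maximal number is $(1+o(1))(n/(k+1)^2)^{k+1}$, and we find the exact limit of the worst-case value of $u(c/n)$. As $k\to\infty$, the worst-case critical failure rate is asymptotic to $k/n$ for resilience (if $k=o(n)$) and to $k^2\ln k/n$ for strong resilience (if $k\le n^{1/50}$).
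\end{abstract}

\section{Introduction}

The links of a networked system can be cut by an adversary, and they can also break on their own. Belabbas, Chen and Zelazo~\cite{BCZ} treat the first threat for systems whose interconnection matrix must keep full structural rank. They introduce two guarantees against the loss of $k$ links, called resilience and strong resilience. They give polynomial-time design algorithms for the second, and they prove that the cheapest designs have $(k+1)n$ links under either guarantee~\cite[Corollary~2]{BCZ}.

In this paper, we determine how far the two guarantees can be extended. We count the ways in which $k+1$ failures can destroy the rank, and we find the rate of random faults that each guarantee can absorb. In both cases we exhibit a pattern that limits any improvement, and we prove that no pattern is substantially worse.

For graph connectivity, the corresponding questions are classical. The cycle has the largest number of minimum cuts~\cite{DKL}, and a cycle with multiple edges is the least reliable graph of a given even edge-connectivity~\cite{LP}. For perfect matchings, the smallest destructive sets are known as optimal matching preclusion sets and have been classified in particular families of graphs~\cite{BHVY}. In general, branching on the edges of a surviving matching bounds their number by $n^{k+1}$. A binomial bound holds when the condition to be protected is the rank of a single matroid; see, e.g., \cite[Lemma~4.2]{WD}. Structural rank, however, involves two matroids.

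The closest general tools come from random sampling in linear programming~\cite{Clarkson,GW,CG}. Their estimates are governed by the number of variables, which is $n+m\ge2n$ for the vertex cover program. Our estimates are governed by $n$, which is the correct value. The difference amounts to a factor of about $2^{k+1}$ in the number of attacks on a square pattern.

Random subgraphs of $d$-regular bipartite graphs were studied by Goel, Kapralov and Khanna~\cite{GKK}. They showed that a perfect matching is likely to survive if edges are kept with probability $Cn\ln n/d^2$. Glebov, Luria and Simkin~\cite{GLS} obtained a hitting-time result for nearly linear $d$. These positive results say nothing for $d\le\sqrt n$, where our results on strong resilience lie. The extremal example for strong resilience turns out to be a graph constructed in~\cite{GKK}.

\subsection{Problem motivation}

Consider a design with $(k+1)n$ links, each failing with probability $q$. The definition of $k$-resilience protects it as long as at most $k$ links fail, that is, up to $q\approx1/n$. If the design consists of $k+1$ disjoint matchings, one of them is likely to stay intact up to $q\approx\ln k/n$. Both estimates are far from the truth. Moreover, two designs with the same cost and the same resilience can behave very differently.

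\begin{example}\normalfont
Let $k=9$, $m=n+9$ and $q=30/n$, with $n$ large. Give each of $n$ agents one private controller, and connect it to nine shared controllers. This pattern is $9$-resilient and has $10n$ links. It loses rank as soon as ten private links fail, which happens with probability above $0.999$. A strongly $9$-resilient design also needs only $10n$ links. By Theorem~\ref{thm:strong}, \emph{every} such design loses rank with probability below $2\cdot10^{-6}$. \qed
\end{example}

\subsection{Problem formulation and contributions}

A \emph{sparsity pattern} is the space of all $n\times m$ real matrices that vanish outside a given set of positions, called $\star$-entries. Its \emph{rank} is the largest rank of these matrices. We assume throughout that $m\ge n\ge2$.

\begin{definition}[Resilience and strong resilience~\cite{BCZ}]
A set of $\star$-entries is \emph{fatal} if its removal leaves a pattern of rank less than $n$. A pattern is \emph{$k$-resilient} if it has no fatal set of size at most $k$. It is \emph{strongly $k$-resilient} if it contains $k+1$ patterns of rank $n$ with pairwise disjoint sets of $\star$-entries.
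\end{definition}

We use both terms in the sense of ``at least $k$''. Our examples have degree of (strong) resilience exactly $k$.

\begin{definition}[Optimal attacks and unreliability]
For a $k$-resilient pattern $G$, let $N_k(G)$ be the number of fatal sets of size $k+1$. For $0<q<1$, let $u_G(q)$ be the probability that the failed entries form a fatal set, when each $\star$-entry fails independently with probability $q$.
\end{definition}

All limits are taken as $n\to\infty$, with $m=m(n)\ge n$ arbitrary. We call $q_n$ the \emph{critical rate} of a class of patterns if, for every fixed $\varepsilon\in(0,1)$,
\[
\max_G u_G((1-\varepsilon)q_n)\to0
\qquad\text{and}\qquad
\max_G u_G((1+\varepsilon)q_n)\to1,
\]
where $G$ ranges over the $n\times m$ patterns in the class. We address two problems:
\begin{enumerate}
\item[Q1:] How large can $N_k(G)$ and $u_G(q)$ be if $G$ is $k$-resilient?
\item[Q2:] How large can they be if $G$ is strongly $k$-resilient?
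\end{enumerate}

Our starting point is Theorem~\ref{thm:mono}, a monotonicity property of $u_G$ that holds for all $k$-resilient patterns. It leads to Theorem~\ref{thm:hub}, which solves Q1 up to a factor $O(\sqrt k)$ for $k\ge1$ and $n\ge(k+1)^2$. The same theorem gives the critical rate $k/n$ when $k\to\infty$ and $k=o(n)$.

Theorem~\ref{thm:strong} solves Q2 asymptotically for fixed $k\ge2$ and $q=c/n$. It also gives the critical rate $k^2\ln k/n$ when $k\to\infty$ and $k\le n^{1/50}$. In this range, strong resilience therefore guarantees tolerance of a fault rate about $k\ln k$ times higher, at no increase in the minimal number of links. The Appendix extends Theorem~\ref{thm:mono} to the intersection of two arbitrary matroids.

\section{Matchings, covers, and rank loss}

\subsection{Background on matchings}

We identify a pattern with the simple bipartite graph $G(n,m)=(V_\alpha\cup V_\beta,E)$ in which the left-node $\alpha_i$ is joined to the right-node $\beta_j$ when entry $(i,j)$ is a $\star$. The pattern has rank $n$ if and only if $G$ has a \emph{left-perfect matching}, i.e., a matching of size $n$. It is strongly $k$-resilient if and only if $G$ has $k+1$ disjoint left-perfect matchings~\cite[Lemmas~3 and~5]{BCZ}. We write
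\[
d:=k+1,\qquad p:=1-q.
\]

We use three standard facts; see~\cite{LoP}.
\begin{enumerate}
\item \emph{Hall's theorem.} A set $F\subseteq E$ is fatal if and only if it contains all edges between some $X\subseteq V_\alpha$ and $Y\subseteq V_\beta$ with $|X|+|Y|=m+1$.
\item \emph{K\"onig's line coloring theorem.} The edges of a bipartite multigraph of maximal degree $d$ can be partitioned into $d$ matchings. If every left-node has degree $d$, these matchings are all left-perfect.
\item \emph{The Dulmage--Mendelsohn decomposition.} For $R\subseteq E$, let $\nu(R)$ be the size of a maximum matching $M$ in $R$. Let $Z_\alpha$ (resp.\ $Z_\beta$) be the set of nodes reachable from unmatched left-nodes (resp.\ right-nodes) by $M$-alternating paths in $R$, including paths of length zero. These two sets are disjoint and do not depend on $M$. Every right-node of $Z_\alpha$ is matched within $Z_\alpha$, and every left-node of $Z_\beta$ is matched within $Z_\beta$. Each of the sets
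\[
C_\alpha(R):=(V_\alpha\setminus Z_\alpha)\cup(V_\beta\cap Z_\alpha),\qquad
C_\beta(R):=(V_\beta\setminus Z_\beta)\cup(V_\alpha\cap Z_\beta)
\]
has $\nu(R)$ nodes and meets every edge of $R$.
\end{enumerate}

\subsection{Sensitivity of the two covers}

We count the edges whose insertion or removal changes one of the two covers. Resilience gives a lower bound for insertions.

\begin{lemma}\label{lem:insert}
Let $G$ be $k$-resilient, $\nu(R)<n$, and $\gamma\in\{\alpha,\beta\}$. Then at least $k+1$ edges $f\in E\setminus R$ satisfy $C_\gamma(R+f)\ne C_\gamma(R)$.
\end{lemma}

\begin{proof}
Since $|C_\gamma(R)|<n$, the edges of $G$ that miss $C_\gamma(R)$ form a fatal set. There are thus at least $k+1$ of them. Each such edge $f$ lies outside $R$ and meets $C_\gamma(R+f)$.
\end{proof}

For removals, set $X_\gamma(R):=\{f\in R\mid C_\gamma(R-f)\ne C_\gamma(R)\}$. Either of these two sets can have $2\nu(R)$ elements, as a path of even length shows. The next lemma says that the same bound holds for their sum. This is what makes our constants sharp.

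\begin{lemma}\label{lem:remove}
For every $R\subseteq E$, we have $|X_\alpha(R)|+|X_\beta(R)|\le2\nu(R)$.
\end{lemma}

\begin{proof}
Fix a maximum matching $M$ in $R$, and let $M_\gamma$ be the set of its edges inside $Z_\gamma$. Grow an alternating search forest from the unmatched left-nodes. Let $T_\alpha$ consist of the edges by which the right-nodes of $Z_\alpha$ are first reached. Then $|T_\alpha|=|M_\alpha|$. We claim that
\begin{equation}\label{eq:incl}
X_\alpha(R)\subseteq T_\alpha\cup(M\setminus M_\beta).
\end{equation}

First, let $f\in R\setminus(M\cup T_\alpha)$. Then $M$ is a maximum matching of $R-f$. Removing $f$ creates no alternating path, and $T_\alpha\cup M_\alpha$ still reaches all of $Z_\alpha$. Hence $C_\alpha$ is unchanged.

Next, let $f\in M_\beta$. Some alternating path starts at an unmatched right-node and ends with $f$, and this path lies in $Z_\beta$. Switching along it gives a maximum matching $M'$ that avoids $f$, contains $M_\alpha$, and leaves the same left-nodes unmatched. Moreover, $f\notin T_\alpha$, because $Z_\alpha\cap Z_\beta=\varnothing$. The previous argument, applied to $M'$, shows again that $C_\alpha$ is unchanged. This proves~\eqref{eq:incl}.

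It follows that $|X_\alpha(R)|\le\nu(R)+|M_\alpha|-|M_\beta|$. Exchanging the two sides gives $|X_\beta(R)|\le\nu(R)+|M_\beta|-|M_\alpha|$. We add the two inequalities.
\end{proof}

\section{Main Results}

\subsection{A monotonicity theorem}

\begin{theorem}\label{thm:mono}
If $G(n,m)$ is $k$-resilient, then
\[
q\longmapsto\frac{u_G(q)}{q^{k+1}(1-q)^{n-1}}
\]
is nondecreasing on $(0,1)$. Its limit as $q\to0$ is $N_k(G)$.
\end{theorem}

The proof uses the double counting behind the sampling lemma of G\"artner and Welzl~\cite{GW}. We apply it to both covers at once, and only to configurations that have already lost rank.

\begin{proof}
Write $u=u_G$. Let $\pi(R):=p^{|R|}q^{|E|-|R|}$ be the probability that $R$ is the set of surviving edges, and let $\mathcal D:=\{R\mid\nu(R)<n\}$. Then $u(q)=\sum_{R\in\mathcal D}\pi(R)$, which gives the limit at $0$. Differentiating with respect to the failure probability of each edge in turn gives the Margulis--Russo formula~\cite{Russo}:
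\begin{equation}\label{eq:russo}
q\,u'(q)=\sum_{R\in\mathcal D}\pi(R)\,\bigl|\{f\in E\setminus R\mid R+f\notin\mathcal D\}\bigr|.
\end{equation}

Consider the triples $(\gamma,R,f)$ with $\gamma\in\{\alpha,\beta\}$, $R\in\mathcal D$, $f\in E\setminus R$, and $C_\gamma(R+f)\ne C_\gamma(R)$. Give each triple the weight $\pi(R)$. By Lemma~\ref{lem:insert}, the total weight is at least $2(k+1)u(q)$.

By~\eqref{eq:russo}, the triples with $R+f\notin\mathcal D$ weigh at most $2q\,u'(q)$. For any other triple, $R':=R+f$ belongs to $\mathcal D$, the edge $f$ belongs to $X_\gamma(R')$, and $\pi(R)=(q/p)\pi(R')$. By Lemma~\ref{lem:remove}, these triples weigh at most
\[
\frac qp\sum_{R'\in\mathcal D}\pi(R')\bigl(|X_\alpha(R')|+|X_\beta(R')|\bigr)\le2(n-1)\frac qp\,u(q).
\]
Combining the three estimates, we obtain
\[
\frac{u'(q)}{u(q)}\ge\frac{k+1}{q}-\frac{n-1}{1-q}.
\]
The right-hand side is the logarithmic derivative of $q^{k+1}(1-q)^{n-1}$.
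\end{proof}

\begin{corollary}\label{cor:bounds}
Let $G(n,m)$ be $k$-resilient. Set $q_*:=d/(n+k)$ and $\Gamma:=q_*^{-d}(1-q_*)^{-(n-1)}$. Then the following hold:
\begin{enumerate}
\item $N_k(G)\,q^dp^{n-1}\le u_G(q)$ for all $q$, and $u_G(q)\le\Gamma q^dp^{n-1}$ for $q\le q_*$.
\item $N_k(G)\le\Gamma\le\bigl(e(n+k)/d\bigr)^d$.
\item $u_G(\theta q_*)\le(\theta e^{1-\theta})^d$ for $0<\theta\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
The ratio in Theorem~\ref{thm:mono} is at least $N_k(G)$ everywhere, and it is at most $\Gamma$ at $q_*$ because $u_G\le1$. This gives item~1 and $N_k(G)\le\Gamma$. Next, $(1-q_*)^{-(n-1)}=(1+\frac d{n-1})^{n-1}\le e^d$, which completes item~2. Finally, at $q=\theta q_*$ the upper bound of item~1 equals $\theta^d\bigl(1+\frac{(1-\theta)d}{n-1}\bigr)^{n-1}$, and item~3 follows.
\end{proof}

\begin{example}\label{ex:cycle}\normalfont
The cycle on $2n$ nodes is strongly $1$-resilient, with $N_1=n^2$ and $u(q)=(1-p^n)^2$. The ratio in Theorem~\ref{thm:mono} is $\bigl(\sum_{i=0}^{n-1}p^{\,i-(n-1)/2}\bigr)^2$, whose derivative vanishes at $q=0$. The theorem thus becomes false if the exponent $n-1$ is replaced by any smaller real number. \qed
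\end{example}

\subsection{Solution to Problem Q1}

We now show that Corollary~\ref{cor:bounds} is nearly attained.

\begin{definition}[Hub pattern]
Let $k\ge1$, $m\ge n\ge2k+1$, and $a:=\min\{n,m-k\}$. Call the last $k$ right-nodes \emph{hubs}. In the graph $H(n,m)$, each $\alpha_i$ with $i\le a$ is joined to all hubs and, by a \emph{private edge}, to $\beta_i$. Each $\alpha_i$ with $i>a$ is joined to all right-nodes.
\end{definition}

If $m\ge n+k$, then $H$ has $(k+1)n$ edges, the least number that $k$-resilience permits.

\begin{theorem}\label{thm:hub}
Let $k\ge1$ and $m\ge n\ge2k+1$. Then the following hold:
\begin{enumerate}
\item The degree of resilience of $H(n,m)$ is exactly $k$.
\item If $n\ge(k+1)^2$, then for every $k$-resilient $G(n,m)$ and every $q\in(0,1)$,
\[
N_k(G)\le e^5\sqrt{k+1}\;N_k(H),\qquad u_G(q)\le e^5\sqrt{k+1}\;u_H(q).
\]
\item If $k\to\infty$ and $k=o(n)$, then the critical rate of $k$-resilient patterns is $k/n$.
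\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of item 1.} Let $X\subseteq V_\alpha$ and $Y\subseteq V_\beta$ satisfy $|X|+|Y|=m+1$. Both sets are nonempty. We show that they are joined by at least $k+1$ edges. Let $y:=|Y|$, and let $g$ be the number of nodes $\alpha_i\in X$ with $i>a$.

Suppose that $g=0$ and that $Y$ contains $h$ hubs. Exactly $|X|-1$ right-nodes lie outside $Y$, and $k-h$ of them are hubs. So at least $k-h+1$ private edges join $X$ to $Y$. The hubs contribute at least $h$ further edges.

Suppose that $g\ge1$, so that $a=m-k$. If $X$ contains all of $\alpha_1,\dots,\alpha_a$, then $g+y=k+1$. Every right-node has a neighbor among $\alpha_1,\dots,\alpha_a$, so there are at least $(g+1)y\ge k+1$ edges. Otherwise $g+y\ge k+2$, and there are at least $gy\ge g+y-1\ge k+1$ edges.

By Hall's theorem, $H$ is $k$-resilient. On the other hand, any $k+1$ private edges form a fatal set, since their left ends are then adjacent only to the $k$ hubs. As $a\ge n-k\ge k+1$, this proves item~1. It also gives
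\begin{equation}\label{eq:hub}
N_k(H)\ge\binom{n-k}{d}\ge\frac{(n-2k)^d}{d!},\qquad
u_H(q)\ge\Prob\bigl(\mathrm{Bin}(n-k,q)\ge d\bigr).
\end{equation}

\noindent
\emph{Proof of item 2.} We have $d!\le e\sqrt d\,(d/e)^d$ and $3kd\le4(k^2+1)\le4(n-2k)$. By Corollary~\ref{cor:bounds} and~\eqref{eq:hub},
\[
\frac{\Gamma}{N_k(H)}\le e\sqrt d\left(1+\frac{3k}{n-2k}\right)^d\le e^5\sqrt d.
\]
This proves the first inequality. For $q\le q_*$, item~1 of Corollary~\ref{cor:bounds}, applied to $G$ and to $H$, gives $u_G(q)/u_H(q)\le\Gamma/N_k(H)$. For $q>q_*$, the same bound follows from $u_G(q)\le1$ and $u_H(q)\ge u_H(q_*)\ge N_k(H)/\Gamma$.

\smallskip\noindent
\emph{Proof of item 3.} If $q=(1-\varepsilon)k/n$, then $q/q_*\to1-\varepsilon$. Since $(1-\varepsilon)e^{\varepsilon}<1$, item~3 of Corollary~\ref{cor:bounds} shows that $u_G(q)\to0$ uniformly in $G$. If $q=(1+\varepsilon)k/n$, the binomial variable in~\eqref{eq:hub} has mean $(1+\varepsilon+o(1))k$ and variance $O(k)$. Chebyshev's inequality gives $u_H(q)\to1$.
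\end{proof}

\subsection{Solution to Problem Q2}

\begin{theorem}\label{thm:strong}
Let the maxima below range over all strongly $k$-resilient graphs $G(n,m)$, and recall that $d=k+1$. Then the following hold:
\begin{enumerate}
\item For fixed $k\ge2$ and $c>0$, we have $\max_G u_G(c/n)\to\bigl(1-e^{-c/d^2}\bigr)^d$.
\item For fixed $k\ge2$, we have $\max_G N_k(G)=(1+o(1))\,(n/d^2)^d$.
\item If $k\to\infty$ and $k\le n^{1/50}$, then the critical rate of strongly $k$-resilient patterns is $k^2\ln k/n$.
\end{enumerate}
\end{theorem}

Example~\ref{ex:cycle} shows that items 1 and 2 fail for $k=1$. The proof has two parts: we first describe the extremal pattern, and then establish a matching upper bound.

\medskip\noindent
\emph{The extremal pattern.} Up to padding, this is the graph of~\cite[Section~4]{GKK}. Let $n\ge d^2+d+1$ and $\ell:=\lfloor(n-d-1)/d^2\rfloor$. A \emph{block} is the complete bipartite graph $K_{d,d}$ with one edge removed. The right end of the removed edge is the \emph{entrance} of the block, and the left end is its \emph{exit}.

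Take a left-node $s$, a right-node $t$, and $d$ chains of $\ell$ blocks each. In each chain, add $\ell+1$ \emph{connecting edges}: from $s$ to the first entrance, from each exit to the next entrance, and from the last exit to $t$. At least $d$ left-nodes remain. Place a simple $d$-regular bipartite graph on them and on as many new right-nodes, and add $m-n$ isolated right-nodes. Call the result $G^*$. By K\"onig's theorem, it is a union of $d$ disjoint left-perfect matchings.

Remove one connecting edge from each chain. Consider $s$ together with the blocks preceding the removed edges. This set has more left-nodes than right-nodes, and its left-nodes have no neighbor outside it. The removed edges are therefore fatal, and
\begin{equation}\label{eq:chain}
N_k(G^*)\ge(\ell+1)^d,\qquad u_{G^*}(q)\ge(1-p^{\ell+1})^d.
\end{equation}

\noindent
\emph{The upper bound.} We prove that no strongly $k$-resilient pattern is appreciably less reliable.

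\begin{proposition}\label{prop:upper}
There is an absolute constant $C$ such that, for $3\le d\le n$, every strongly $(d-1)$-resilient $G(n,m)$ and every $q\in(0,1)$ satisfy
\[
u_G(q)\le\bigl(1-p^{\,n/d^2}\bigr)^d+C(1+qn)^2d^2n^{-1/5}\ln n.
\]
\end{proposition}

The idea is to repair failed edges along short cycles, and to show that only about $n/d$ edges cannot be repaired in this way. Covers by short cycles with small overlap were studied by Parter and Yogev~\cite{PY}. Alternating reweighting along short cycles is used for sparsification by Chu et al.~\cite{Chu}.

Removing edges cannot decrease $u_G$. We may thus assume that $G$ is a union of $d\ge3$ disjoint left-perfect matchings, and we discard its isolated right-nodes. Add a left-node $r$, joined to each right-node $\beta$ by $d-\deg(\beta)$ parallel edges that never fail. In the resulting bipartite multigraph $\hat G$, all nodes other than $r$ have degree $d$. There are at most $dn$ right-nodes, so $\hat G$ has at most $\mu:=d^2n$ edges. Two parallel edges count as a cycle.

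\begin{lemma}\label{lem:bridges}
For every edge set $D$, the multigraph $\hat G-D$ has at most $n/d+4|D|+2$ bridges.
\end{lemma}

\begin{proof}
Let $S$ be a nonempty node set that avoids $r$ and has at most two boundary edges in $\hat G$. Suppose that it has $a$ left-nodes and $b$ right-nodes. Let $x$ and $y$ count the boundary edges whose end in $S$ is a left-node and a right-node, respectively. Counting degrees gives $x-y=d(a-b)$. Since $d\ge3$, we get $a=b\ge1$ and $x=y\le1$. In particular, $S$ cannot have exactly one boundary edge. Moreover, $G$ is simple, so $a(d-a)\le x\le1$. This forces $a\ge d$.

Contract the $2$-edge-connected components of $\hat G-D$. The result is a forest whose edges are the bridges. Call a node of the forest \emph{special} if it contains $r$ or an end of an edge of $D$. There are at most $2|D|+1$ special nodes. The degree of any other node equals its number of boundary edges in $\hat G$.

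By the first paragraph, all leaves are special, and at most $n/d$ non-special nodes have degree two. The number of nodes of degree at least three is at most the number of leaves. Hence the forest has at most $n/d+4|D|+2$ non-isolated nodes, and at most that many edges.
\end{proof}

The next lemma is the usual ball-growing argument~\cite{Awerbuch}.

\begin{lemma}\label{lem:balls}
Let $K$ be a multigraph with at most $\mu$ edges, and let $L\ge1$ be an integer. There is a set $D$ of at most $(\mu^{1/L}-1)\mu$ edges such that every edge of $K-D$ is a bridge of $K-D$ or lies on a cycle of length at most $2L+1$ in $K-D$.
\end{lemma}

\begin{proof}
Choose a non-isolated node, and let $w_j$ be the number of edges inside the ball of radius $j$ around it. Since $w_1\ge1$ and $w_{L+1}\le\mu$, some $j\in\{1,\dots,L\}$ satisfies $w_{j+1}\le\mu^{1/L}w_j$. At most $(\mu^{1/L}-1)w_j$ edges leave the ball of radius $j$. Put them in $D$, remove the ball, and repeat. The balls are disjoint, which gives the bound on $|D|$.

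Every component of $K-D$ has a spanning tree of depth at most $L$. An edge that is not a bridge lies on a fundamental cycle of this tree, and such a cycle has length at most $2L+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $L:=\lceil n^{1/5}\rceil$, and call a cycle \emph{short} if its length is at most $3L$. All implied constants below are absolute.

\smallskip\noindent
\emph{Step 1: Choosing the cycles.} Before any edge fails, we select short cycles of $\hat G$ one at a time. An edge is \emph{covered} if it lies on a selected cycle, and \emph{full} if it lies on $L^2$ selected cycles. As long as some short cycle contains an uncovered edge and no full edge, we select one. For a covered edge $f$, let $Q_f$ be the first selected cycle that contains it.

At most $\mu$ cycles are selected, so the final set $D_1$ of full edges has size at most $3\mu/L$. Apply Lemma~\ref{lem:balls} to $\hat G-D_1$ to obtain a set $D_2$. Since $\mu\le n^3$, we have $|D_2|=O(\mu\ln n/L)$.

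Let $U$ be the set of edges that remain uncovered. No edge of $U$ lies on a short cycle of $\hat G-D_1$. Each of them thus belongs to $D_2$ or is a bridge of $\hat G-D_1-D_2$. By Lemma~\ref{lem:bridges}, we can choose $W\subseteq U$ with
\[
|W|\le n/d,\qquad|U\setminus W|=O(\mu\ln n/L).
\]

\noindent
\emph{Step 2: Excluding two rare events.} Reveal which edges outside $W$ have failed. The probability that an edge of $U\setminus W$ has failed is
\[
O(q\mu\ln n/L)=O\bigl(qn\,d^2n^{-1/5}\ln n\bigr).
\]
Next, a cycle $Q_f$ shares an edge with at most $3L^3$ selected cycles, and each selected cycle equals $Q_g$ for at most $3L$ edges $g$. So the probability that two distinct covered edges $f,g$ have failed, with $Q_f$ and $Q_g$ sharing an edge, is at most
\[
9q^2\mu L^4=O\bigl((qn)^2d^2n^{-1/5}\bigr).
\]
These two probabilities make up the error term. From now on, we fix an outcome outside $W$ in which neither event occurs.

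\smallskip\noindent
\emph{Step 3: Repairing.} Every revealed failed edge $f$ is covered, and the corresponding cycles $Q_f$ are edge-disjoint. They have even length because $\hat G$ is bipartite. Along each $Q_f$, assign multiplicities $0$ and $2$ alternately, starting with $0$ on $f$. Give all other edges multiplicity $1$. This preserves all degrees and removes all revealed failed edges. The edges of $W$ are uncovered, so they keep multiplicity $1$.

Now delete $r$. We obtain a bipartite multigraph whose left-nodes have degree $d$ and whose right-nodes have degree at most $d$. By K\"onig's theorem, it splits into left-perfect matchings $P_1,\dots,P_d$. The sets $P_i\cap W$ are disjoint, and their sizes $n_i$ sum to at most $n/d$.

The matchings were chosen without revealing $W$. The rank is lost only if every $P_i\cap W$ contains a failed edge, which has conditional probability
\[
\prod_{i=1}^d(1-p^{n_i})\le\Bigl(1-\frac1d\sum_{i=1}^dp^{n_i}\Bigr)^d\le\bigl(1-p^{\,n/d^2}\bigr)^d.
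\]
Both steps use the inequality of arithmetic and geometric means.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
In all three items, $\ell+1=(1+o(1))n/d^2$.

\smallskip\noindent
\emph{Proof of item 1.} At $q=c/n$, the lower bound in~\eqref{eq:chain} and the upper bound in Proposition~\ref{prop:upper} both converge to $(1-e^{-c/d^2})^d$.

\smallskip\noindent
\emph{Proof of item 2.} The lower bound is in~\eqref{eq:chain}. A strongly $k$-resilient pattern is $k$-resilient, so Corollary~\ref{cor:bounds} gives $N_k(G)\le u_G(q)/(q^dp^{n-1})$. Taking $q=c/n$ and using item~1, we obtain
\[
\limsup_{n\to\infty}\ \max_G\frac{N_k(G)}{n^d}\le e^c\left(\frac{1-e^{-c/d^2}}{c}\right)^d\le e^cd^{-2d}.
\]
It remains to let $c\to0$.

\smallskip\noindent
\emph{Proof of item 3.} Let $q=(1\pm\varepsilon)k^2\ln k/n$. Then $qn\le2d^3$, so the error term in Proposition~\ref{prop:upper} is $O(d^8n^{-1/5}\ln n)=o(1)$. Both $p^{n/d^2}$ and $p^{\ell+1}$ equal $d^{-(1\pm\varepsilon)+o(1)}$. With the minus sign, Proposition~\ref{prop:upper} gives $u_G(q)\le\exp(-d^{\varepsilon+o(1)})+o(1)\to0$, uniformly in $G$. With the plus sign, \eqref{eq:chain} gives $u_{G^*}(q)\ge1-dp^{\ell+1}\to1$.
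\end{proof}

\section{Conclusion}

Resilience and strong resilience have the same minimal cost, but they protect differently once more than $k$ links fail. For fixed $k\ge2$, the largest number of optimal attacks lies asymptotically between $n^d/d!$ and $(en/d)^d$ under resilience, and it is asymptotic to $(n/d^2)^d$ under strong resilience. For $k\to\infty$ with $k\le n^{1/50}$, the critical rates are $k/n$ and $k^2\ln k/n$, and neither can be improved by any constant factor.

We have not determined whether the factor $O(\sqrt k)$ in Theorem~\ref{thm:hub} can be replaced by a constant. The exponent $1/50$ has not been optimized.

\begin{thebibliography}{99}\small
\bibitem{BCZ} M.-A. Belabbas, X. Chen, and D. Zelazo, ``On structural rank and resilience of sparsity patterns,'' arXiv:2107.11894, 2021.
\bibitem{DKL} E. A. Dinitz, A. V. Karzanov, and M. V. Lomonosov, ``On the structure of a family of minimal weighted cuts in a graph,'' in \emph{Studies in Discrete Optimization}, Nauka, 1976.
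\bibitem{LP} M. V. Lomonosov and V. P. Polesskii, ``Lower bound of network reliability,'' \emph{Problems of Information Transmission}, vol.~8, 1972.
\bibitem{BHVY} R. C. Brigham, F. Harary, E. C. Violin, and J. Yellen, ``Perfect-matching preclusion,'' \emph{Congressus Numerantium}, vol.~174, 2005.
\bibitem{WD} Q. Wang and D. Dong, ``Algorithms for robust dedicated actuator placement,'' arXiv:2611.15205, 2026.
\bibitem{Clarkson} K. L. Clarkson, ``A bound on local minima of arrangements that generalizes the upper bound theorem,'' \emph{Discrete Comput. Geom.}, vol.~10, 1993.
\bibitem{GW} B. G\"artner and E. Welzl, ``A simple sampling lemma: analysis and applications in geometric optimization,'' \emph{Discrete Comput. Geom.}, vol.~25, 2001.
\bibitem{CG} M. C. Campi and S. Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol.~19, 2008.
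\bibitem{GKK} A. Goel, M. Kapralov, and S. Khanna, ``Perfect matchings via uniform sampling in regular bipartite graphs,'' \emph{ACM Trans. Algorithms}, vol.~6, 2010; arXiv:0811.2457.
\bibitem{GLS} R. Glebov, Z. Luria, and M. Simkin, ``Perfect matchings in random subgraphs of regular bipartite graphs,'' arXiv:1805.06944, 2018.
\bibitem{LoP} L. Lov\'asz and M. D. Plummer, \emph{Matching Theory}. AMS Chelsea, 2009.
\bibitem{Russo} L. Russo, ``On the critical percolation probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~56, 1981.
\bibitem{PY} M. Parter and E. Yogev, ``Low congestion cycle covers and their applications,'' in \emph{Proc. SODA}, 2019.
\bibitem{Chu} T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, ``Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions,'' in \emph{Proc. FOCS}, 2018.
\bibitem{Awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol.~32, 1985.
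\bibitem{Lovasz} L. Lov\'asz, ``Singular spaces of matrices and their application in combinatorics,'' \emph{Bol. Soc. Brasil. Mat.}, vol.~20, 1989.
\bibitem{Edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970.
\end{thebibliography}

\appendix
\section*{Extension of Theorem~\ref{thm:mono} to two matroids}

Consider two matroids on a finite set $E$, with rank functions $r_1,r_2$ and closure operators $\mathrm{cl}_1,\mathrm{cl}_2$. Let $\nu(R)$ be the largest size of a common independent subset of $R$, and call $F$ fatal if $\nu(E\setminus F)<n$. Define $u$ and $N_k$ as before. This setting covers interconnections in which each link contributes an arbitrary rank-one matrix, since the maximal rank in the span of the surviving links is then a function $\nu$ of this form~\cite{Lovasz}.

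\begin{proposition}
If no set of at most $k$ elements is fatal, then the conclusions of Theorem~\ref{thm:mono} and Corollary~\ref{cor:bounds} hold.
\end{proposition}

\begin{proof}
It suffices to define $C_\alpha$ and $C_\beta$ so that Lemmas~\ref{lem:insert} and~\ref{lem:remove} hold.

A \emph{cover} of $R$ is a pair $(A,B)$ of flats of the first and second matroid, respectively, with $R\subseteq A\cup B$ and $r_1(A)+r_2(B)=\nu(R)$. Edmonds' matroid intersection theorem~\cite{Edmonds} states that a cover exists. Fix a largest common independent set $I\subseteq R$. For any cover,
\[
|I|\le|I\cap A|+|I\cap B|\le r_1(A)+r_2(B)=|I|.
\]
So $I$ is the disjoint union of a basis $I\cap A$ of $A$ and a basis $I\cap B$ of $B$. In particular, $A=\mathrm{cl}_1(I\setminus B)$ and $B=\mathrm{cl}_2(I\setminus A)$.

Start with $J=T=\varnothing$. While some $y\in R$ lies outside $\mathrm{cl}_1(I\setminus J)\cup\mathrm{cl}_2(J)$, add $y$ to $T$, and add to $J$ the other elements of the circuit of $I+y$ in the second matroid. We claim that $J\subseteq B$ throughout, for every cover $(A,B)$. Indeed, if $J\subseteq B$, then $A\subseteq\mathrm{cl}_1(I\setminus J)$, so $y\in B$. Hence the circuit exists and lies in $B$. It enlarges $J$ because $y\notin\mathrm{cl}_2(J)$.

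The final sets $J_\alpha,T_\alpha$ thus satisfy $|T_\alpha|\le|J_\alpha|$, and
\[
C_\alpha(R):=\bigl(\mathrm{cl}_1(I\setminus J_\alpha),\ \mathrm{cl}_2(J_\alpha)\bigr)
\]
is the unique cover whose first flat contains the first flat of every cover. Exchanging the matroids defines $J_\beta$, $T_\beta$ and $C_\beta(R)$. If $\nu(R)<n$, the elements outside a cover form a fatal set, so Lemma~\ref{lem:insert} holds with the same proof.

For Lemma~\ref{lem:remove}, we show that $X_\alpha(R)\subseteq T_\alpha\cup(I\setminus J_\beta)$. If $f\notin I\cup T_\alpha$, the same run of the procedure is valid for $R-f$, so $C_\alpha$ is unchanged.

Let $f\in J_\beta$. Then $f\in A\setminus B$ for every cover $(A,B)$ of $R$. If $\nu(R-f)<\nu(R)$, a cover $(A,B)$ of $R-f$ would give the cover $(A,\mathrm{cl}_2(B+f))$ of $R$, whose second flat contains $f$. This is impossible, so $\nu(R-f)=\nu(R)$, and $C_\alpha(R)$ is a cover of $R-f$. The first flat of $C_\alpha(R-f)$ therefore contains that of $C_\alpha(R)$, and hence contains $f$. So $C_\alpha(R-f)$ is a cover of $R$, and it must equal $C_\alpha(R)$.

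We conclude that $|X_\alpha(R)|\le\nu(R)+|J_\alpha|-|J_\beta|$. Adding the symmetric inequality completes the proof.
\end{proof}

\end{document}
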